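# The Price of Integer Points: How Much Net Benefit a Scoring System with Bounded Coefficients Can Retain

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scoring systems replace real coefficients by integers between $-\Lambda$ and $\Lambda$. Existing bounds on the resulting loss of net benefit depend on a margin and give only sufficient conditions. In this paper, we determine the worst-case loss over the whole range of $\Lambda$, without a margin assumption. Suppose that $P$ binary predictors have an arbitrary joint distribution and that the risk is a monotone function of a linear score. We measure a score by the largest amount by which its decision curve exceeds the default strategies. For $2\le\Lambda\le P^{P/2}$, we prove that the fraction of this amount that the best integer score is guaranteed to retain is
$$
e^{-\Theta(P/\Lambda^2)}\cdot\frac{\Lambda^{1/P}-1}{\sqrt P}\cdot P^{o(1)} .
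$$
In particular, retaining one percent can require coefficients of size $P^{(1/2-o(1))P}$, while coefficients of size $P^{P/2}$ always retain everything. Håstad's lower bound for representing a threshold function exactly therefore holds, with the same leading exponent, for beating random guessing by any constant under a suitable distribution.

## 1 Introduction

A risk scoring system assigns an integer number of points to each predictor and recommends action when the total reaches a cutoff. The points are kept small so that the rule can be applied and inspected by hand. Whoever designs such a system must choose a coefficient bound $\Lambda$, and would like to know how much decision utility this choice can cost.

Chi and Birbil (2026) train scoring systems directly for net benefit and study this question under the name of learning capacity. They prove that an integer score matches a real-valued one when $\Lambda$ exceeds a quantity inversely proportional to the smallest margin in the data. They also show that $\Lambda$ can be lowered by giving up the samples with the smallest margins, and they note that their condition is not necessary. The actual trade-off between $\Lambda$ and net benefit is left open. Our objective is to determine it. We first review three related lines of work.

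**Risk Scoring Systems.** SLIM and RISKSLIM learn small integer coefficients by mixed-integer programming (Ustun and Rudin, 2016, 2019), and Chevaleyre et al. (2013) obtain them by rounding. The accompanying discretization bounds compare a real coefficient vector with a rescaled and rounded copy. They say little when many individuals lie close to the decision boundary, and they do not exclude that a quite different integer vector performs well.

**Decision Curve Analysis.** Net benefit weighs true positives against false positives at a rate set by a threshold probability (Vickers and Elkin, 2006). A model is useful to the extent that its decision curve lies above those of treating everyone and treating no one. We work with the largest gap between the curves. It bounds every weighted average of the gaps, and so it also bounds the gain in the area under the net benefit curve.

**Integer Weights of Threshold Functions.** Every linear rule on $\{0,1\}^P$ has an exact integer representation with weights at most $P^{P/2}$ (Muroga et al., 1961). Weights $P^{(1/2-o(1))P}$ are sometimes necessary (Håstad, 1994; Alon and Vũ, 1997). Under the uniform distribution, approximation is much cheaper, and weights $O(\sqrt P)$ suffice for any constant error (Servedio, 2007; De et al., 2014).

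Less is known for arbitrary distributions. Diakonikolas and Servedio (2013) give a lower bound of $2^{\Omega(P)}$ at error $1/(P+2)$. The same bound at constant error follows from the one-way communication complexity of comparing two integers (Miltersen et al., 1998), but such arguments cannot go beyond $2^P$. In the other direction, every linear rule is a majority vote of polynomially many rules with polynomial weights (Goldmann et al., 1992; Goldmann and Karpinski, 1998). One of these rules must then have an inverse-polynomial advantage (Hajnal et al., 1993). To our knowledge, matching bounds were not known in any range below the threshold for exact representation. Table 1 summarizes the comparison.

**Table 1:** Worst-case fraction of the added net benefit retained by integer scores.

| Coefficient bound | Implied by earlier work | This paper |
|---|---|---|
| $2\le\Lambda\le\sqrt P$ | less than $1$ | $e^{-\Theta(P/\Lambda^2)}P^{-3/2+o(1)}$ |
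| $\sqrt P\le\Lambda\le 2^P$ | at least $P^{-O(1)}$ once $\Lambda$ exceeds a polynomial | $(\ln\Lambda)\,P^{-3/2+o(1)}$ |
| $2^P\le\Lambda\le P^{P/2}$ | less than $1$ up to $P^{(1/2-o(1))P}$ | $\Lambda^{1/P}P^{-1/2+o(1)}$ |
| $\Lambda\ge P^{P/2}$ | $1$ | $1$ |

We make three contributions. First, we determine the retained fraction for every $\Lambda\ge2$ (Theorem 1), and we deduce that tolerating a constant loss does not reduce the leading exponent of the required coefficients (Corollary 1). Second, we construct integer scores that attain this fraction (Theorem 2). Third, we construct two families of distributions on which no integer score does better (Theorems 3 and 4).

## 2 Method

Let $(x,y)$ be a random pair in $\{0,1\}^P\times\{0,1\}$ with prevalence $a_0=\Pr(y=1)\in(0,1)$. A score $\lambda\in\mathbb R^P$ and an intercept $T$ define the rule that treats when $\lambda\cdot x\ge T$. If this rule has true and false positive rates $\mathrm{TPR}$ and $\mathrm{FPR}$, its net benefit at the threshold $p\in[0,1)$ is
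$$
\mathrm{NB}(p;\lambda,T)=a_0\,\mathrm{TPR}-(1-a_0)\,\mathrm{FPR}\cdot\frac p{1-p}.
$$
The better default strategy has net benefit $\mathrm{NB}_0(p)=\max\{0,(a_0-p)/(1-p)\}$. We define the *added net benefit* of a score as
$$
G(\lambda)=\max_{0\le p<1}\ \max_{T}\ \big\{\mathrm{NB}(p;\lambda,T)-\mathrm{NB}_0(p)\big\}.
$$
For a positive integer $\Lambda$, the admissible integer scores are $\mathcal L_\Lambda=\{-\Lambda,\dots,\Lambda\}^P$. Intercepts are unrestricted. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Discrimination and Utility

We begin with two standard facts. Let $J(\lambda)=\max_T(\mathrm{TPR}-\mathrm{FPR})$ be the Youden index of the score.

**Proposition 1.** *For every score, $G(\lambda)=a_0J(\lambda)$, and the maximum over $p$ is attained at $p=a_0$. Moreover, the AUROC of the score is at most $\frac12+J(\lambda)$.*

*Proof.* See the appendix.

**Proposition 2.** *For every $\rho\in\mathbb R^P$, there is $v\in\mathbb Z^P$ with $\|v\|_\infty\le P^{P/2}$ that orders the points of $\{0,1\}^P$ exactly as $\rho$ does.*

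*Proof.* See the appendix.

### 2.2 Learning Capacity

**Definition 1.** An *index distribution* is one for which $\Pr(y=1\mid x)$ is a nondecreasing function of some linear score $\rho\cdot x$ and is not almost surely constant. The *retained fraction* is
$$
R(P,\Lambda)=\inf\ \max_{\lambda\in\mathcal L_\Lambda}\frac{G(\lambda)}{G(\rho)},
$$
where the infimum is over all index distributions with $P$ binary predictors.

Index distributions include the logistic, probit and naive Bayes models. For each of them, $\rho$ is optimal at every threshold, so $R(P,\Lambda)\le1$. Proposition 2 gives $R(P,\Lambda)=1$ for $\Lambda\ge P^{P/2}$. Our main result covers the remaining range.

**Theorem 1 (Learning Capacity).** *There is $c>0$ such that, for every $\varepsilon>0$, every sufficiently large $P$, and every integer $2\le\Lambda\le P^{P/2}$,*
$$
P^{-\varepsilon}\,e^{-3P/\Lambda^2}\,\frac{\Lambda^{1/P}-1}{\sqrt P}\ \le\ R(P,\Lambda)\ \le\ P^{\varepsilon}\,e^{-cP/\Lambda^2}\,\frac{\Lambda^{1/P}-1}{\sqrt P}.
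$$

*Proof.* See the appendix.

For example, $R(P,P^{\alpha P})=P^{\alpha-1/2+o(1)}$ for every fixed $0<\alpha\le\frac12$.

The next corollary concerns the training objective of Chi and Birbil (2026). Fix thresholds $p_i\in[0,1)$ and weights $w_i\ge0$ that sum to one. At prevalence $\frac12$, a perfect classifier exceeds the default strategies in weighted net benefit by
$$
g_0=\sum_iw_i\min\Big\{\frac12,\frac{p_i}{2(1-p_i)}\Big\}.
$$

**Corollary 1.** *Fix $0\le\varepsilon<g_0$. Let $\Lambda^*$ be the least $\Lambda$ such that, on every dataset with $P$ binary predictors, some score in $\mathcal L_\Lambda$ comes within $\varepsilon$ of the best weighted net benefit of a real-valued score. Then*
$$
P^{(1/2-o(1))P}\le\Lambda^*\le P^{P/2}.
$$
*The lower bound already holds for datasets with $O(P)$ samples.*

*Proof.* See the appendix.

### 2.3 Constructing Integer Scores

The lower bound in Theorem 1 comes from the following result.

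**Theorem 2.** *(a) For all sufficiently large $P$ and all $2\le\Lambda\le P^{P/2}$,*
$$
R(P,\Lambda)\ge c\,e^{-3P/\Lambda^2}\frac{\ln\Lambda}{P^{3/2}(\ln P)^{5/2}}.
$$
*(b) Let $P\ge4$, let $L\ge1$ be an integer, and let $Q\ge1$. If $\Lambda\ge16P^{1+P/L}Q^P$, then*
$$
R(P,\Lambda)\ge\frac{5^{-L}}8\min\Big\{1,\frac Q{\sqrt P}\Big\}.
$$

*Proof.* See the appendix.

The proof multiplies the real coefficients by a frequency and reduces them modulo one. The new score preserves the sign of the old one within each period, so the loss is governed by the number of periods that it visits. Part (a) is a quantitative form of the modular reduction of Goldmann et al. (1992). Part (b) lowers the number of periods by simultaneous Diophantine approximation, which Frank and Tardos (1987) used for exact weight reduction.

### 2.4 Hard Distributions

We call a distribution *balanced and separable* if $a_0=\frac12$ and some linear rule predicts $y$ without error. It is then an index distribution with $J(\rho)=1$.

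**Theorem 3.** *There are $c,C>0$ such that, for every sufficiently large $P$, some balanced and separable distribution satisfies*
$$
\max_{\lambda\in\mathcal L_\Lambda}J(\lambda)\le C\,e^{-cP/\Lambda^2}\,\frac{\ln(P\Lambda)}{P^{3/2}}\qquad\text{for all }1\le\Lambda\le e^{cP}.
$$

*Proof.* See the appendix.

This distribution spreads its mass evenly over order $P$ scales of distance from a random hyperplane. Fourier analysis of hard halfspaces appears in Sherstov (2021), and our estimate of level sets follows an idea of Halász (1977). A random hyperplane cannot force coefficients beyond exponential size, so larger bounds need a different construction.

**Theorem 4.** *For every $\varepsilon>0$, every sufficiently large $P$, and every $\Lambda\ge1$, some balanced and separable distribution satisfies*
$$
\max_{\lambda\in\mathcal L_\Lambda}J(\lambda)\le P^{\varepsilon}\,\frac{\Lambda^{1/P}}{\sqrt P}.
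$$

*Proof.* See the appendix.

The matrices of Alon and Vũ (1997) give linear equations that force enormous coefficients. However, a score can escape by violating a single equation, which affects very few samples. We protect the equations with two error-correcting codes, so that any small score must violate many of them. The inner code uses random sign checks, as in Candès and Tao (2005). The outer code runs parallel copies on encoded inputs, as in fault-tolerant computation (Spielman, 1996). Each sample is then a randomly signed sum of equations together with the label. The true score cancels the equations, while for a small score they create noise that hides the label.

**Remark 1.** On these distributions, Proposition 1 bounds the AUROC and the whole decision curve of every score in $\mathcal L_\Lambda$. The distributions are also limits of logistic models with increasing slope, so Theorem 1 remains true when the infimum is restricted to logistic models.

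**Remark 2.** Theorem 3 also limits ensembles. Suppose that a vote among rules from $\mathcal L_\Lambda$, with integer voting weights of total absolute value $W$, reproduces $y$. The mean vote differs by at least one between the classes, so $W\max_\lambda J(\lambda)\ge1$. Hence $W\ge P^{3/2}/(C\ln(P\Lambda))$ for $\Lambda\le e^{cP}$.

## 3 Conclusion

We determined how much added net benefit a coefficient bound guarantees when the predictors are binary and their distribution is arbitrary. The guaranteed fraction decays exponentially in $P/\Lambda^2$ below $\Lambda=\sqrt P$. It then grows like $\ln\Lambda$ up to $\Lambda=2^P$, and like $\Lambda^{1/P}$ after that. A useful guarantee for small coefficients must therefore rest on a property of the data, such as a margin.

The results have limitations. First, they are asymptotic and concern the worst case, so they are consistent with the good performance of small scores on many real datasets. Second, the constant in the exponential factor and the factor $P^{o(1)}$ are not determined. Finally, Theorem 2 concerns the largest gap between the decision curves and assumes a monotone index model. The corresponding law for misspecified models remains open.

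## Appendix A: Proofs of Main Results

Notation introduced in the proof of a theorem is local to that proof. We write $\xi=2x-\mathbf 1\in\{-1,1\}^P$. Thresholding $\lambda\cdot\xi$ and thresholding $\lambda\cdot x$ give the same rules.

### Proof of Proposition 1

If $p\ge a_0$, then $\mathrm{NB}_0=0$ and $(1-a_0)p/(1-p)\ge a_0$, so $\mathrm{NB}-\mathrm{NB}_0\le a_0(\mathrm{TPR}-\mathrm{FPR})$. If $p\le a_0$, then
$$
\mathrm{NB}-\mathrm{NB}_0=\frac{(1-a_0)p}{1-p}(1-\mathrm{FPR})-a_0(1-\mathrm{TPR})\le a_0(\mathrm{TPR}-\mathrm{FPR}).
$$
Equality holds at $p=a_0$. The ROC curve lies below the line $\mathrm{TPR}=\mathrm{FPR}+J(\lambda)$, which gives the last claim. ∎

### Proof of Proposition 2

For all pairs of points of the cube, require $u\cdot(x-x')\ge1$ if $\rho\cdot x>\rho\cdot x'$, and $u\cdot(x-x')=0$ if $\rho\cdot x=\rho\cdot x'$. A multiple of $\rho$ is feasible. A minimal face of this polyhedron contains a point with some coordinates equal to zero and the others determined by a nonsingular system $Bu=b$ with entries in $\{-1,0,1\}$. Take $v=|\det B|\,u$. By Cramer's rule, $v$ is an integer vector. By Hadamard's inequality, $\|v\|_\infty\le P^{P/2}$. ∎

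### Proof of Theorem 1

We use Theorems 2–4, which are proved below. Put $b=\Lambda^{1/P}$, and recall that $\ln b\le b-1\le b\ln b$.

If $b\le3e^{\sqrt{\ln P}}$, then $\ln\Lambda\ge P^{1-o(1)}(b-1)$, and the lower bound follows from Theorem 2(a). Otherwise, take $L=\lceil\sqrt{\ln P}\rceil$ and $Q=b/(3e^{\sqrt{\ln P}})\in[1,\sqrt P]$. Then $16P^{1+P/L}Q^P\le16P\,3^{-P}\Lambda\le\Lambda$, and Theorem 2(b) gives $R\ge P^{-o(1)}b/\sqrt P$.

If $\Lambda\le e^{cP}$, the upper bound follows from Theorem 3, because $\ln(P\Lambda)\le3\ln P\ln\Lambda\le3P(b-1)\ln P$. If $\Lambda>e^{cP}$, it follows from Theorem 4, because $b\le(b-1)/(1-e^{-c})$ and $e^{-cP/\Lambda^2}\ge\frac12$. ∎

### Proof of Corollary 1

The upper bound is Proposition 2. For the lower bound, fix $\alpha<\frac12$ and apply Theorem 4 with $\Lambda=\lfloor P^{\alpha P}\rfloor$. We obtain a distribution with $\max_{\lambda\in\mathcal L_\Lambda}J(\lambda)\to0$.

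Draw $N/2$ samples from each class. Linear rules have VC dimension $P+1$. By the VC inequality (Devroye and Lugosi, 2001), with positive probability all their empirical true and false positive rates are within $C\sqrt{P/N}$ of the population rates.

For $N$ equal to a large constant times $P$, every score in $\mathcal L_\Lambda$ therefore has empirical Youden index below $g_0-\varepsilon$. By Proposition 1, its weighted net benefit exceeds the default by less than $g_0-\varepsilon$. The separating real score exceeds the default by $g_0$. ∎

### Proof of Theorem 2

Fix an index distribution, and let $R_*=\max_{\lambda\in\mathcal L_\Lambda}G(\lambda)/G(\rho)$. Put $f(x)=\Pr(y=1\mid x)-a_0$. Let $\nu$ be the distribution of $x$ reweighted by $|f|/\mathbb E|f|$.

Take $v$ from Proposition 2. There is a half-integer $\theta$ such that $z(x)=v\cdot x-\theta$ has the sign of $f(x)$ on the support of $\nu$. For $P\ge4$,
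$$
\tfrac12\le|z|\le P^{P/2+1}<Z:=P^P/2 .
$$
For a function $h$ on the cube, define its *correlation* as $\langle h\rangle=\mathbb E_\nu[\operatorname{sgn}(z)h]$. Since $\mathbb Ef=0$, we have $\langle1\rangle=0$.

**Lemma 1.** *If $\lambda\in\mathcal L_\Lambda$ and $\Psi:\mathbb R\to\mathbb R$ has total variation at most $V$, then $R_*\ge2\langle\Psi(\lambda\cdot x)\rangle/V$.*

*Proof.* A rule that treats the set $H$ has $\mathrm{TPR}-\mathrm{FPR}=\mathbb E[fI_H]/(a_0(1-a_0))$. Hence $G(\lambda)/G(\rho)=2\max_T\langle I(\lambda\cdot x\ge T)\rangle$. The complement of a rule for $\lambda$ is a rule for $-\lambda$ with the opposite correlation. Therefore $|\langle I(\lambda\cdot x\ge T)\rangle|\le R_*/2$ for all $T$. On the cube, $\Psi(\lambda\cdot x)$ is a constant plus a linear combination of these indicators, with coefficients of total absolute value at most $V$. ∎

**Part (a) for $\Lambda\le P^6$.** The integral $\int_0^U\sin u\,du/u$ is at most $U$, and it is at least $1.4$ for $U\ge2\pi$. Hence
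$$
\operatorname{sgn}(z)\int_{0.4/Z}^{4\pi}\sin(\omega z)\,\frac{d\omega}\omega\ge1 .
$$
Some $\omega$ therefore satisfies $\langle\sin\omega z\rangle\ge1/(2P\ln P)$. Write $\omega z=\beta\cdot\xi+\beta_0$, and put $\phi=\pi/\Lambda$.

The ray at angle $\beta_k$ meets the chord between the points of the unit circle at the two neighbouring multiples of $\phi$. We can therefore choose independent random integers $\ell_k$ with
$$
\mathbb E e^{i\phi\ell_k}=r_ke^{i\beta_k},\qquad r_k\ge\cos(\phi/2)\ge e^{-2/\Lambda^2}.
$$
For every $\xi$, we have $\mathbb E\sin(\phi\,\ell\cdot\xi+\beta_0)=(\prod_kr_k)\sin\omega z$. Fix $\ell$ such that
$$
\langle\sin(\phi\,\ell\cdot\xi+\beta_0)\rangle\ge A:=\frac{e^{-2P/\Lambda^2}}{2P\ln P}.
$$

Next, choose the $\lambda_k$ independently among the two integers in $[-\Lambda,\Lambda)$ congruent to $\ell_k$ modulo $\Lambda$, with mean zero. Replacing $\ell$ by $\lambda$ multiplies the sine by a sign that does not depend on $\xi$. With $r=\pi\sqrt{P\ln(4/A)}$, Hoeffding's inequality gives $\Pr(|\phi\,\lambda\cdot\xi|>r)\le A/2$ for each $\xi$. Fix $\lambda$ for which this event has $\nu$-measure at most $A/2$.

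The signed sine, set to zero where $|\phi\,\lambda\cdot\xi|>r$, has correlation at least $A/2$ and total variation at most $2r+2$. Lemma 1 gives
$$
R_*\ge\frac A{2r+2}\ge\frac{c\,e^{-3P/\Lambda^2}}{(P\ln P)^{3/2}}.
$$
This suffices because $\ln\Lambda\le6\ln P$.

**Part (a) for $\Lambda>P^6$.** Put $\gamma=\Lambda^{-1/2}$. Let $\psi$ be odd with period one, and let $\psi(u)=\min\{1,u/\gamma,(\frac12-u)/\gamma\}$ on $[0,\frac12]$.

Since $\psi(u+\frac12)=-\psi(u)$, we have $\int_1^U\psi(u)\,du/u\ge0$ for $U\ge1$. The interval $[\gamma,\frac14]$ contributes $\ln(1/(4\gamma))$ to $\int\psi(u)\,du/u$, and $[\frac12,1]$ contributes at least $-\ln2$. Thus
$$
\operatorname{sgn}(z)\int_{\gamma/Z}^{2}\psi(\omega z)\,\frac{d\omega}\omega\ge\ln\frac1{8\gamma}\ge\frac{\ln\Lambda}4 .
$$
Some $\omega$ therefore satisfies $\langle\psi(\omega z)\rangle\ge A:=\ln\Lambda/(8P\ln P)\ge3/(4P)$.

Choose independent $e_k\in[-1,1)$ with mean zero and $e_k\equiv\omega v_k\pmod1$. Put $r=\sqrt{P\ln P}$. By Hoeffding's inequality, we can fix $e$ such that $\nu(|e\cdot x|>r)\le2/P^2$. Round $\Lambda e$ to the nearest integer vector $\lambda\in\mathcal L_\Lambda$. Then
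$$
|\psi(\lambda\cdot x/\Lambda-\omega\theta)-\psi(\omega z)|\le\frac P{2\Lambda\gamma}\le\frac1{P^2}.
$$
Set the first function to zero where $|\lambda\cdot x/\Lambda|>r+1$. Its correlation is at least $A-3/P^2\ge A/2$, and its total variation is at most $Cr$. Lemma 1 completes part (a).

**Part (b).** We first select a range of margins that outweighs all larger margins. Put $\Delta=P^{P/L}$ and $S_i=\nu(|z|\ge\Delta^{L-i}/2)$, so that $S_0=0$ and $S_L=1$. Let $i$ be the first index with $S_i\ge5^{i-L}$. Then $S_{i-1}\le S_i/5$. With $a=\Delta^{L-i}/2$, the window $\mathcal W=\{a\le|z|<a\Delta\}$ satisfies
$$
m:=\nu(\mathcal W)\ge4\cdot5^{-L},\qquad\nu(|z|\ge a\Delta)\le m/4 .
$$

We next choose the frequency. Define the seminorm $\|e\|_{\mathcal W}^2=\mathbb E_\nu[(e\cdot x)^2\mid\mathcal W]$. If $e$ is uniform on the cube $[-\frac1{2Q},\frac1{2Q}]^P$, then $\|e\|_{\mathcal W}^2$ has mean at most $P/(12Q^2)$. The subset $B$ of this cube on which $\|e\|^2_{\mathcal W}\le P/(6Q^2)$ therefore has volume at least $Q^{-P}/2$.

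Put $\omega_0=1/(8Q^Pa\Delta)$. The translates $B+j\omega_0v$, for $0\le j\le\lfloor2Q^P\rfloor$, have total volume greater than one. Two of them must meet modulo $\mathbb Z^P$. We obtain $\omega\in[\omega_0,2Q^P\omega_0]$ and $e\equiv\omega v\pmod{\mathbb Z^P}$ with
$$
\|e\|_\infty\le1,\qquad\|e\|_{\mathcal W}\le\sqrt P/Q .
$$
Put $\gamma=1/(16Q^P\Delta)$. Then $|\omega z|<\frac14$ whenever $|z|<a\Delta$, and $|\omega z|\ge2\gamma$ on $\mathcal W$.

Round $\Lambda e$ to $\lambda\in\mathcal L_\Lambda$, and let $s(x)=\lambda\cdot x/\Lambda-\omega\theta$. Modulo one, $s$ differs from $\omega z$ by at most $P/(2\Lambda)\le\gamma/2$. Let $\psi$ have period one and take the values $-1,0,1$ on $[-\frac12,-\gamma)$, $[-\gamma,\gamma)$, $[\gamma,\frac12)$, respectively. Then $\operatorname{sgn}(z)\psi(s)$ equals one on $\mathcal W$ and is nonnegative where $|z|<a$.

Set $\psi(s)$ to zero where $|\lambda\cdot x/\Lambda|>r:=2\sqrt P/Q+1$. By Chebyshev's inequality, this removes at most a quarter of the mass of $\mathcal W$. The correlation is therefore at least $3m/4-m/4=m/2$. The total variation is at most $8r+6\le30\max\{1,\sqrt P/Q\}$. Lemma 1 gives the claim. ∎

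### Proof of Theorem 3

Let $d(u)$ be the Euclidean distance from $u\in\mathbb R^P$ to $\pi\mathbb Z^P$. For uniform $\xi$,
$$
|\mathbb E_\xi e^{iu\cdot\xi}|=\prod_k|\cos u_k|\le e^{-d(u)^2/2}.\tag{1}
$$
Put $\kappa=1/1536$, $\Omega=e^{\kappa^2P/32}$, $\delta=\Omega^{-1/2}$ and $\delta'=\Omega^{-1/4}$. Define
$$
K(z)=\frac z{z^2+\delta^2}-\frac z{z^2+\delta'^2}=\int_0^\infty a(\omega)\sin(\omega z)\,d\omega,\qquad a(\omega)=e^{-\delta\omega}-e^{-\delta'\omega}.
$$
The function $K$ is odd and has the sign of $z$. Also, $0\le a(\omega)\le\min\{\delta'\omega,e^{-\delta\omega}\}$.

**Lemma 2.** *For all sufficiently large $P$, there is $\rho\in\mathbb R^P$ such that:*

1. *$d(\omega\rho)\ge\kappa\sqrt P\min\{1,|\omega|\}$ for $|\omega|\le2^P$;*
2. *$d(\omega\rho+\phi\lambda)\ge\kappa\sqrt P/\Lambda$ for $1\le|\omega|\le2^P$, $\phi\in\mathbb R$, $\Lambda\le P$ and $\lambda\in\mathcal L_\Lambda$;*
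3. *$Y:=\mathbb E_\xi|K(\rho\cdot\xi)|\ge\kappa^2\sqrt P/192$.*

*Proof.* We show that a standard Gaussian vector has each property with probability tending to one. With such probability, $\|\rho\|_2\le2\sqrt P$ and at least $P/4$ coordinates satisfy $\frac12\le|\rho_k|\le\frac32$. This gives property 1 for $|\omega|\le1$. The rest of property 1 follows from property 2 with $\lambda=0$ and $\Lambda=1$.

Fix $\omega,\phi,\Lambda$ as in property 2. Modulo $\pi$, the variable $\omega\rho_k$ has density at most one. It therefore lies within $4\kappa/\Lambda$ of the set $\{\phi j:|j|\le\Lambda\}+\pi\mathbb Z$ with probability at most $24\kappa$. The probability that at least half of the coordinates do so is at most $2^P(24\kappa)^{P/2}=4^{-P}$. Otherwise, $d(\omega\rho+\phi\lambda)\ge2\kappa\sqrt P/\Lambda$ for every $\lambda\in\mathcal L_\Lambda$.

Take a union bound over $\Lambda\le P$ and over a grid of mesh $\kappa/(4P^2)$ for $\omega$ and for $\phi\in[0,\pi]$. There are $2^PP^{O(1)}$ choices. Moving to a grid point changes the distance by at most $\kappa/\sqrt P\le\kappa\sqrt P/\Lambda$. This proves property 2.

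For property 3, we have $M:=\int|K|=2\ln(\delta'/\delta)=\kappa^2P/64$, and the region $|z|>1$ contributes $o(1)$. Hence $\mathbb E_\rho Y\ge(1-o(1))M/\sqrt{2\pi P}$.

Let $\xi,\xi'$ be independent, and put $r=\xi\cdot\xi'/P$. If $|r|<1$, the joint density of $\rho\cdot\xi$ and $\rho\cdot\xi'$ is at most $1/(2\pi P\sqrt{1-r^2})$, and $1-r^2\ge1/P$. Moreover, $|r|\le P^{-1/4}$ except with probability $2e^{-\sqrt P/2}$. Using $|K|\le1/\delta$ when $|r|=1$, we get
$$
\mathbb E_\rho Y^2\le(1+o(1))\frac{M^2}{2\pi P}+2^{1-P}\Omega .
$$
By Chebyshev's inequality, $Y\ge M/(3\sqrt P)$ with probability tending to one. ∎

Give $\xi$ the probability $2^{-P}|K(\rho\cdot\xi)|/Y$, and set $y=I(\rho\cdot\xi>0)$. This distribution is balanced and separable, and each rule satisfies
$$
\mathrm{TPR}-\mathrm{FPR}=\frac2Y\,\mathbb E_\xi[K(\rho\cdot\xi)I(\lambda\cdot\xi\ge T)],
$$
where $\mathbb E_\xi$ still refers to uniform $\xi$.

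Fix $\Lambda\le\Omega^{1/16}$ and $\lambda\in\mathcal L_\Lambda$. The indicator of the integers in $[T,\infty)\cap[-P\Lambda,P\Lambda]$ has a Fourier transform on $[-\pi,\pi]$ bounded by $h(\phi)=\min\{3P\Lambda,\pi/|\phi|\}$. Fourier inversion and (1) give
$$
J(\lambda)\le\frac CY\int_0^\pi h(\phi)\int_{\mathbb R}a(|\omega|)\,e^{-d(\omega\rho+\phi\lambda)^2/2}\,d\omega\,d\phi.\tag{2}
$$

**The inner integral.** Put $r_0=\kappa\sqrt P/3$, $j=\lceil3\pi\Lambda/\kappa\rceil$ and $\mathcal W=\{\omega:j\le|\omega|\le\Omega\}$. Frequencies outside $\mathcal W$ contribute at most $\delta'j^2+2e^{-\delta\Omega}/\delta\le C\Omega^{-1/8}$.

Let $D(\phi)=\min_{\omega\in\mathcal W}d(\omega\rho+\phi\lambda)$, and let $\omega^*$ attain the minimum. For $\omega\in\mathcal W$, property 1 gives
$$
2d(\omega\rho+\phi\lambda)\ge d((\omega-\omega^*)\rho)\ge\kappa\sqrt P\min\{1,|\omega-\omega^*|\}.
$$
The frequencies in $\mathcal W$ therefore contribute at most
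$$
e^{-D(\phi)^2/4}\Big(\frac C{\sqrt P}+2\Omega e^{-\kappa^2P/16}\Big)\le\frac{C\,e^{-D(\phi)^2/4}}{\sqrt P}.\tag{3}
$$

**The level sets of $D$.** For $0<\phi_0\le\pi$ and $r\ge1$, we claim that $A=\{\phi\in[0,\phi_0]:D(\phi)\le r\}$ has measure
$$
|A|\le10\,r\phi_0/r_0.\tag{4}
$$
We may assume that $r<r_0$. Define
$$
U(\phi)=\min_{\omega\in\mathbb R}\{d(\omega\rho+\phi\lambda)+|\omega|/\Omega\}.
$$
This function is continuous, even and subadditive. It vanishes at zero and is at most $2r$ on $A$.

Suppose first that $U$ reaches $r_0$ on $[0,\phi_0]$. For each integer $0\le i\le r_0/(5r)$, choose $t_i\in[0,\phi_0]$ with $U(t_i)=5ri$. On $A+t_i$, we have $|U-5ri|\le2r$. These translates are therefore disjoint subsets of $[0,2\phi_0]$, which proves (4).

Suppose instead that $U<r_0$ on $[0,\phi_0]$. We show that $A$ is empty. Given $\phi\in A$, let $\omega_j\in\mathcal W$ attain $D(\phi)$, let $\omega_i$ attain $U(i\phi/j)$ for $0<i<j$, and put $\omega_0=0$. All these frequencies are at most $r_0\Omega$ in absolute value. Since $\|\phi\lambda/j\|_2\le r_0$, we have
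$$
d((\omega_i-\omega_{i-1})\rho)<3r_0=\kappa\sqrt P .
$$
Property 1 gives $|\omega_i-\omega_{i-1}|<1$ for every $i$. Hence $|\omega_j|<j$, which contradicts $\omega_j\in\mathcal W$. This proves (4).

**The outer integral.** Summing (4) over integer $r$ gives $\int_0^{\phi_0}e^{-D^2/8}\,d\phi\le C\phi_0/\sqrt P$. Splitting $[1/(P\Lambda),\pi]$ into dyadic intervals and treating $[0,1/(P\Lambda)]$ as one more interval, we get
$$
\int_0^\pi h\,e^{-D^2/8}\,d\phi\le\frac{C\ln(P\Lambda)}{\sqrt P}.
$$
Property 2 also gives $e^{-D^2/8}\le2e^{-\kappa^2P/(8\Lambda^2)}$, a bound that is trivial when $\Lambda>P$. Combining these estimates with (2), (3) and property 3 yields
$$
J(\lambda)\le\frac{C\ln(P\Lambda)}{\sqrt P}\Big(\frac{e^{-\kappa^2P/(8\Lambda^2)}}P+\Omega^{-1/8}\Big).
$$
The theorem follows with $c=\kappa^2/512$. ∎

### Proof of Theorem 4

We use two published results.

- **Alon and Vũ (1997).** The largest possible absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries $\pm1$ is $n^{(1/2+o(1))n}$.
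- **Erdős (1945).** Suppose that at least $Z$ of the real numbers $V_i$ have absolute value at least $\tau>0$, and let $\sigma_i$ be independent uniform signs. Then $\sum_i\sigma_iV_i$ lies in a given half-open interval of length $2\tau$ with probability at most $2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le(1+Z)^{-1/2}$.

A *test* is a random linear form, with finitely many outcomes, in real variables of two kinds. Each *private* variable belongs to one test and has coefficient $\pm1$ in every outcome of that test. In addition, each outcome has at most four *terms* $\pm u$, where $u$ is a *shared* variable. A shared variable may occur in several terms, and terms are never merged.

Consider a finite list of tests. The *load* of a shared variable is the sum, over the tests, of its largest number of occurrences in one outcome. The *size* of the list is the number of private variables plus eight times the total load. An assignment of the variables is *exact* if every outcome of every test vanishes. For an assignment $\mathbf a$ and $\tau>0$, the expected number of violated tests is
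$$
N_\tau(\mathbf a)=\sum_F\Pr(|F(\mathbf a)|\ge\tau).
$$

**Definition 2.** Let $|\Gamma|\ge1$, $E\ge1$ and $D>0$. A *$(\Gamma,E,D)$-amplifier* is a list of tests with two distinguished shared variables $u_{\rm in}$ and $u_{\rm out}$ such that:

1. every value of $u_{\rm in}$ extends to an exact assignment with $u_{\rm out}=\Gamma u_{\rm in}$;
2. for every assignment and every $\tau>0$, the inequality $N_\tau<D$ implies $|u_{\rm in}-u_{\rm out}/\Gamma|\le E\tau$.

We construct an amplifier, increase its parameter $D$, and then convert it into a distribution.

**Lemma 3.** *For every sufficiently large odd $n$, there is a $(W,4n^2,(\ln n)^{-4})$-amplifier of size $n+O(n/\ln n)$ with $|W|=n^{(1/2+o(1))n}$.*

*Proof.* Let $A$ be an extremal matrix of Alon and Vũ, and let $W=(A^{-1})_{ab}$ be an entry of largest absolute value. Put $m=\lceil n/(\ln n)^2\rceil$ and $s=\lfloor m/(16\ln(9n^2))\rfloor$.

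There is a matrix $H\in\{\pm1\}^{m\times n}$ with the following property. For every integer vector $f$ with at most $s$ nonzero entries and $\|f\|_\infty=4n$, at least $m/4$ rows satisfy $|H_jf|\ge4n$. Indeed, a random row satisfies this inequality with probability at least $\frac12$, as is seen by flipping its sign at a largest entry of $f$. By Hoeffding's inequality, a given $f$ fails with probability at most $e^{-m/8}$. There are at most $(9n^2)^s\le e^{m/16}$ vectors $f$.

Choose $\ell$ with $n<2^\ell\le2n$. The entries of $HA$ are odd and at most $n$ in absolute value. We can therefore write
$$
H_jA=\sum_{l=0}^{\ell-1}2^l\beta_{jl},\qquad\beta_{jl}\in\{\pm1\}^n .
$$
Introduce variables $v_1,\dots,v_n$, all private except for the shared variable $u_{\rm out}=v_a$. Introduce shared variables $u_{\rm in}$ and $u_{jl}$ for $1\le j\le m$ and $1\le l<\ell$. We use the abbreviations $u_{j0}=H_{jb}u_{\rm in}$ and $u_{j\ell}=0$. Define
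$$
e_i=A_iv-I(i=b)\,u_{\rm in},\qquad F_{jl}=\beta_{jl}\cdot v+2u_{j,l+1}-u_{jl}\quad(0\le l<\ell),
$$
where a coefficient $2$ counts as two terms. The amplifier consists of one test. With probability $\frac12$ it is a uniformly chosen $e_i$, and otherwise it is a uniformly chosen $F_{jl}$. Its size is $n+O(m\ell)$.

Telescoping gives the identity
$$
\sum_l2^lF_{jl}=H_je.\tag{5}
$$
Given $u_{\rm in}$, solve $e=0$ for $v$, and then solve $F_{jl}=0$ for $l=\ell-1,\dots,1$. By (5), also $F_{j0}=0$. This assignment is exact, and $u_{\rm out}=Wu_{\rm in}$.

For an arbitrary assignment, $u_{\rm out}-Wu_{\rm in}=(A^{-1}e)_a$, so $|u_{\rm in}-u_{\rm out}/W|\le n\|e\|_\infty$. Suppose that the left side exceeds $4n^2\tau$. Then $\tau'=\|e\|_\infty/(4n)>\tau$. Round the entries of $e/\tau'$ toward zero to obtain $f$.

If $f$ has more than $s$ nonzero entries, then $N_\tau\ge s/(2n)$. Otherwise, at least $m/4$ rows satisfy $|H_je|\ge3n\tau'$. For each such row, (5) gives an $l$ with $|F_{jl}|\ge\tau'$, so $N_\tau\ge1/(8\ell)$. Both lower bounds exceed $(\ln n)^{-4}$ for large $n$. ∎

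**Lemma 4.** *Let $t\ge3$ be prime, let $1\le d<t$ be an integer, and put $k=t-d$. A $(\Gamma,E,D)$-amplifier of size $S$ yields a $(\Gamma^k,t^{4t}E,dD)$-amplifier of size at most $tS+48t^3\lceil dD\rceil$.*

*Proof.* Let $M$ be the $t\times k$ Vandermonde matrix modulo $t$, with entries in $\{0,\dots,t-1\}$. Any $k$ rows have a nonzero integer determinant. By Cramer's rule, their inverse has $\ell_\infty$ operator norm at most $t^{2t}$.

Take $t$ disjoint copies of the amplifier and new shared variables $z_0,\dots,z_k$. The new input is $z_0$, and the new output is $z_k$. For each copy $i$, we impose
$$
u_{\rm in}^{(i)}-\sum_{j=1}^kM_{ij}z_{j-1}=0,\qquad u_{\rm out}^{(i)}-\sum_{j=1}^kM_{ij}z_j=0.\tag{6}
$$
Each left side is a sum $g_1+\dots+g_q$ of at most $t^2$ terms. Replace it by the forms $h_{r-1}+g_r-h_r$ for $1\le r\le q$, where $h_0=h_q=0$ and the other $h_r$ are new shared variables. Include each form $\lceil dD\rceil$ times as a deterministic test. This gives the stated size. The values $z_j=\Gamma^jz_0$ extend to an exact assignment.

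Suppose that $N_\tau<dD$. Every new form is then smaller than $\tau$ in absolute value, so the equations (6) hold to within $t^2\tau$. Fewer than $d$ copies contribute $D$ or more to $N_\tau$. For at least $k$ indices $i$, we therefore have
$$
\Big|\sum_jM_{ij}(z_{j-1}-z_j/\Gamma)\Big|\le(E+2t^2)\tau .
$$
Inverting these rows and telescoping over $j$ gives
$$
|z_0-z_k/\Gamma^k|\le k\,t^{2t}(E+2t^2)\tau\le t^{4t}E\tau.\qquad∎
$$

**Lemma 5.** *A $(\Gamma,E,D)$-amplifier of size $S$ yields a balanced and separable distribution with at most $S+56\lceil D\rceil\lceil\log_2(E+1)\rceil$ binary predictors, on which $J(\lambda)\le44/\sqrt D$ for every integer score with $2\|\lambda\|_\infty<|\Gamma|$.*

*Proof.* Put $D'=\lceil D\rceil$ and $g=\lceil\log_2(E+1)\rceil$. Add shared variables $u_0,\dots,u_{g-1}$, and let $u_g=u_{\rm in}$. Add the following deterministic tests:

- $D'$ copies of each *tripling test* $u_r-3u_{r-1}$, for $1\le r\le g$;
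- $D'$ copies of the two-term *comparison test* $u_0-u_0$;
- one *label test*, consisting of the single term $u_0$.

**The distribution.** Each private variable receives one coordinate of $\xi$. A shared variable of load $o$ receives $4o$ *slots*, each of which is a pair of coordinates. The number of predictors thus equals the size of the enlarged list, which is within the stated bound.

Draw the outcomes of the tests independently. For each shared variable, assign its terms to distinct slots uniformly at random. We call these choices the *layout*.

Next, draw an independent uniform sign $\sigma_F$ for each test $F$. The coordinate of a private variable is $\sigma_F$ times its coefficient. Both coordinates in the slot of a term $\pm u$ are $\pm\sigma_F$. Unused slots are $(1,-1)$. Finally, $y=1$ if and only if the sign of the label test is positive.

There is an assignment with $u_0=1$ that is exact for all tests other than the label test. Let $\rho$ give each private coordinate the value of its variable, and each slot coordinate half the value of its variable. Then $\rho\cdot\xi=2y-1$. The distribution is therefore balanced and separable.

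**Reduction to anti-concentration.** Fix an integer score with $2\|\lambda\|_\infty<|\Gamma|$. The *weight* of a slot is the sum of its two coefficients. Given the layout,
$$
\lambda\cdot\xi=\text{constant}+\sum_F\sigma_FV_F .
$$
Here $V_F$ is the value of the drawn form when each private variable is replaced by its coefficient in $\lambda$, and the variable in each term by the weight of its slot.

Let $V$ be this value for the label test, and let $Z$ count the other tests with $|V_F|\ge|V|/2$. Changing the label shifts the score by $2V$. Applying Erdős's inequality to two intervals of length $|V|$ gives
$$
J(\lambda)\le2\,\mathbb E\big[I(V\ne0)(1+Z)^{-1/2}\big].\tag{7}
$$

Define an assignment $\mathbf a$ by giving each private variable its coefficient in $\lambda$, and each shared variable a slot weight that is a median of its slot weights. We use two observations.

First, the slots can be assigned one term at a time, in any order. At most a quarter of the slots of a variable are ever occupied. Hence, whatever the past, the next weight is at least the median with probability at least $\frac14$. The same holds for "at most the median".

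Second, suppose that $X$ counts successive events whose conditional probabilities are at least fixed numbers with sum $\mu$. Then $\mathbb Es^X\le e^{-(1-s)\mu}$ for $0\le s\le1$. Integrating over $s$ and using Jensen's inequality, we get
$$
\mathbb E(1+X)^{-1/2}\le\mu^{-1/2}.\tag{8}
$$

Put $\tau=|\mathbf a(u_0)|$. We split the expectation in (7) into two parts.

**The event $0<|V|\le2\tau$.** This event is empty unless the integer $\tau$ is at least one. We claim that the amplifier and the tripling tests together have $N_\tau(\mathbf a)\ge D$.

Otherwise, the assignment satisfies $|u_r|\ge3|u_{r-1}|-\tau\ge2|u_{r-1}|$ for all $r$, so $|u_{\rm in}|\ge(E+1)\tau$. Definition 2 then gives $|u_{\rm out}|\ge|\Gamma|\tau>2\|\lambda\|_\infty$. This is impossible, because the value of $u_{\rm out}$ is a slot weight.

Expose these tests one at a time. Each has at most four terms. By the first observation, it satisfies $|V_F|\ge\tau$ with conditional probability at least $4^{-4}\Pr(|F(\mathbf a)|\ge\tau)$. On the present event, every such test is counted by $Z$. By (8), this part of the expectation is at most $16/\sqrt D$.

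**The event $|V|>2\tau$.** Expose first the slot of the label test and the first slot of each comparison test. Let $r$ count the comparison tests whose first weight has absolute value at least $|V|$. By exchangeability, $r$ is stochastically at least a uniform variable on $\{0,\dots,D'\}$.

Now expose the second slots of these $r$ tests. On the present event, the first observation shows that each test satisfies $|V_F|\ge|V|-\tau\ge|V|/2$ with conditional probability at least $\frac14$. By (8), the conditional mean of $(1+Z)^{-1/2}$ is at most $\min\{1,2/\sqrt r\}\le3/\sqrt{r+1}$. Averaging over $r$, this part of the expectation is at most $6/\sqrt D$.

Substituting both parts into (7) gives $J(\lambda)\le44/\sqrt D$. ∎

**Choice of parameters.** Put $b=\Lambda^{1/P}$. If $b\ge P^{1/2-\varepsilon}$, the theorem is trivial. Otherwise, choose:

- a prime $t\in[e^{\sqrt{\ln P}},2e^{\sqrt{\ln P}}]$, together with $d=\lceil t/\ln P\rceil$ and $k=t-d$;
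- the largest integer $h$ with $t^h\le P^{1-\varepsilon}/b^2$;
- the largest odd integer $n\le(1-1/\sqrt{\ln P})P/t^h$.

For large $P$, we have $1\le h\le\sqrt{\ln P}$ and $n\ge P^\varepsilon b^2/2$. All the following estimates are uniform in $\Lambda$.

Start from Lemma 3 and apply Lemma 4 exactly $h$ times. The resulting amplifier has
$$
\Gamma=W^{k^h},\qquad E=4n^2t^{4th},\qquad D=d^h/(\ln n)^4 .
$$
The $i$-th application multiplies the size by $t$ and adds at most $48t^{3+i}$. Lemma 5 therefore uses at most
$$
t^h\big(n+O(n/\ln n)+48ht^3+56\lceil\log_2(E+1)\rceil\big)=t^hn\big(1+O_\varepsilon(1/\ln P)\big)\le P
$$
predictors. We add constant predictors to reach exactly $P$.

Since $(k/t)^h\ge1-2h/\ln P\to1$ and $t^hn=(1-o(1))P$, we have
$$
\ln|\Gamma|=\big(\tfrac12+o(1)\big)P\ln n\ge P\ln b+\big(\tfrac\varepsilon2-o(1)\big)P\ln P>\ln(2\Lambda).
$$
Lemma 5 thus applies to every $\lambda\in\mathcal L_\Lambda$. Finally,
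$$
D\ge\frac{t^h}{(\ln P)^{h+4}}\ge\frac{P^{1-\varepsilon-o(1)}}{b^2},
$$
so $J(\lambda)\le44/\sqrt D\le P^\varepsilon b/\sqrt P$ for all sufficiently large $P$. ∎

## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51.

Chevaleyre, Y., Koriche, F. and Zucker, J.-D. (2013). Rounding methods for discrete linear classification. *ICML*.

Chi, W. and Birbil, Ş. İ. (2026). Learning an interpretable risk scoring system for maximizing decision net benefit. arXiv:2604.04241.

De, A., Diakonikolas, I., Feldman, V. and Servedio, R. A. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61.

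Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Diakonikolas, I. and Servedio, R. A. (2013). Improved approximation of linear threshold functions. *Computational Complexity*, 22. arXiv:0910.3719.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51.

Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7.

Goldmann, M., Håstad, J. and Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2.

Goldmann, M. and Karpinski, M. (1998). Simulating threshold circuits by majority circuits. *SIAM Journal on Computing*, 27.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M. and Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46.

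Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7.

Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57.

Muroga, S., Toda, I. and Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute*, 271.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16.

Sherstov, A. A. (2021). The hardest halfspace. *Computational Complexity*, 30. arXiv:1902.01765.

Spielman, D. A. (1996). Highly fault-tolerant parallel computation. *FOCS*.

Ustun, B. and Rudin, C. (2016). Supersparse linear integer models for optimized medical scoring systems. *Machine Learning*, 102.

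Ustun, B. and Rudin, C. (2019). Learning optimized risk scores. *Journal of Machine Learning Research*, 20.

Vickers, A. J. and Elkin, E. B. (2006). Decision curve analysis: a novel method for evaluating prediction models. *Medical Decision Making*, 26.
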